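# Sequential Sampling for Stochastic Programming with Sample-Dependent Candidate Solutions

Claude

*Autonomous unpublished manuscript*

The sequential procedure of Bayraksan and Morton (2011) gives an asymptotically valid confidence interval on the optimality gap of its output, provided the candidate solutions are independent of the observations that assess them. We prove a finite-sample guarantee that does not need this independence. We correct the usual gap estimator with the optimal values of sampling problems solved on batches of the same observations. We assume i.i.d. sampling and a known exponential moment bound. We also assume that the candidates assessed on a sample lie in, or uniformly near, a set of $N$ points independent of that sample. With prescribed probability, the corrected estimator then bounds the gaps of all these candidates at once, however they are chosen and whenever the procedure stops. Convexity is not required. For a sample of size $n$ and fixed confidence parameters, $N$ enters only through a remainder of order $(\log N)(\log n)/n$, or $(\log N)/n$ for bounded costs. These orders cannot be improved in general for bounds of this form. If the feasible set is finite or the cost is uniformly Lipschitz, one sample can both produce and assess any number of candidates.

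*Subject classifications:* programming: stochastic; simulation: statistical analysis; statistics: sampling.

## 1. Introduction

Large stochastic programs are usually solved by replacing an expectation with a sample mean. The resulting solution is random, so its user needs a bound on its optimality gap and a rule for deciding when enough sampling has been done. A sequential procedure supplies both. It examines one candidate solution after another and stops when a gap estimate is small.

Two selection effects threaten such a procedure. Among many poor candidates, one may look good by chance. Moreover, a candidate computed from a sample tends to look good on that sample; an exact minimizer of the sample mean has estimated gap zero. The standard remedies are to enlarge the sample with the number of candidates and to keep the assessment data away from the method that generates them.

We show that one observable correction handles both effects. We split the sample into batches and measure how far the average batch optimal value falls below the optimal value for the whole sample. We add a multiple of this difference and a deterministic remainder to the gap estimator, and inflate the result by a factor that can be chosen close to one. Under i.i.d. sampling and a known tail bound, this yields a confidence bound that holds simultaneously over any finite set of solutions chosen independently of the sample. The size of the set affects only the remainder. The set can therefore be large enough to approximate the whole feasible region.

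Gap estimators based on optimized sample means go back to Mak et al. (1999) and Norkin et al. (1998). Differences of optimal values at two sample sizes appear in the jackknife bias estimators of Partani et al. (2006). Morton (1998) studies sequential stopping with asymptotically normal bounds. Later work treats fixed-width rules (Bayraksan and Pierre-Louis 2012), antithetic and Latin hypercube sampling (Park et al. 2021), and inexact solves (Pasupathy and Song 2021). These three papers assess candidates on separate observations.

Finite-sample results are available for particular targets and algorithms. Guigues et al. (2017) bound the optimal value of a convex program. Lan et al. (2012) validate mirror descent. Aolaritei and Jordan (2025), Aolaritei et al. (2026), and Bonnerjee and Ramdas (2026) give time-uniform certificates along the trajectories of stochastic iterative methods. Such certificates use the recursion that produces the iterates, whereas we make no assumption on it.

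Simultaneous bounds are a central subject of learning theory. Local Rademacher complexities give data-dependent ones (Bartlett et al. 2005, Koltchinskii 2006). Computing them requires optimizing sums in which some scenarios have negative weight, and this destroys the convexity of a recourse problem. Wild refitting (Wainwright 2025, Hu and Simchi-Levi 2026) needs only the original solver, but those papers concern regression with squared loss. Closest to our rates is Carmon et al. (2023). For convex Lipschitz costs in dimension $d$, they show that $\tilde O(d/\epsilon+1/\epsilon^2)$ observations make every near-minimizer of the sample mean nearly optimal. Their bound is a worst-case one and rests on convexity. Ours is computed from the instance and needs no convexity. In their setting it attains their rate up to logarithmic factors (§6).

Our starting point is Theorem 1 of Bayraksan and Morton (2011), hereafter BM. It gives coverage in the limit as a tolerance $h-h'$ tends to zero. It requires independent candidates and a sample size of order $(h-h')^{-2}\ln^2k$ at iteration $k$. For i.i.d. sampling, we improve on it in four ways. The candidates may depend on the assessment data. Coverage holds at finite sample sizes. No condition is placed on a variance estimator. Finally, the number of candidates has no effect on the sample size when the feasible set is finite or the cost is uniformly Lipschitz; in general, $k$ independent candidates cost a remainder of order $(\ln k)(\ln n)/n$. In exchange, we solve additional batch problems and need a known tail constant, and our numerical constants are conservative.

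Section 2 gives the assumptions and §3 the procedure. In §4 we prove validity and finite stopping, first under a moment generating function (MGF) condition (§4.1) and then under a weaker moment condition (§4.2). Section 5 shows that the correction terms have the right order. Section 6 specializes to convex and two-stage linear programs, and §7 concludes.

## 2. Framework

Consider
$$z^*=\min_{x\in X}Ef(x,\tilde\xi).\tag{SP}$$
Throughout, $X\subset\mathbb R^d$ is nonempty and compact, $f$ is jointly measurable and lower semicontinuous in $x$, and $E\sup_{x\in X}|f(x,\tilde\xi)|<\infty$. The law of $\tilde\xi$ does not depend on $x$, and probability spaces are complete. Fix an optimal solution $x^*$ and put
$$Y_x(\xi)=f(x,\xi)-f(x^*,\xi),\qquad \mu_x=EY_x(\tilde\xi).$$
Thus $\mu_x\ge0$ is the optimality gap of $x$.

Given $n=Rm$ observations, let $\bar f_n(x)$ be the sample mean of $f(x,\cdot)$ and let $z_n^*=\min_{x\in X}\bar f_n(x)$. Split the observations into $R$ consecutive batches of size $m$, and let $z_m^{*u}$ be the corresponding optimal value for batch $u$. Define
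$$G_n(x)=\bar f_n(x)-z_n^*,\qquad \Delta=z_n^*-\frac1R\sum_{u=1}^Rz_m^{*u}.\tag{1}$$
The first quantity is the usual gap estimator. The second is nonnegative and does not depend on $x$. If $b(m)=z^*-Ez_m^*\ge0$ denotes the bias of the sample optimal value, then
$$E\Delta=b(m)-b(n)\le b(m).\tag{2}$$

The procedure runs in *epochs* $j=1,2,\dots$. Epoch $j$ uses one sample of deterministic size $n_j=R_jm_j$ and may contain many iterations. We regard every sample as defined, whether or not its epoch is reached.

**A1.** For each $j$, the observations in sample $j$ are i.i.d. as $\tilde\xi$.

The joint law of different samples is unrestricted. They may be initial segments of one stream, or they may be drawn afresh. An antithetic pair or a Latin hypercube block of fixed size can be treated as one observation.

**A2.** For each $j$ there are a known integer $N_j\ge1$, a known constant $\rho_j\ge0$, and a nonempty set $C_j\subset X$ of at most $N_j$ points that is independent of sample $j$. Every candidate assessed in epoch $j$ belongs to
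$$X_j=\Big\{x\in X:\ \sup_\xi|f(x,\xi)-f(y,\xi)|\le\rho_j\text{ for some }y\in C_j\Big\}.$$

The bound uses $N_j$ and $\rho_j$ but never enumerates $C_j$. Assumption A2 holds in each of the following cases.

(a) The candidate sequence is independent of the samples, as in BM, and epoch $j$ ends by iteration $N_j$. Let $C_j$ consist of the first $N_j$ candidates and take $\rho_j=0$.

(b) The set $X$ is finite, or candidates are rounded to a fixed finite subset of $X$ before assessment. Let $C_j$ be that set and take $\rho_j=0$.

(c) Every $f(\cdot,\xi)$ is $L$-Lipschitz. Let $C_j$ be a $(\rho_j/L)$-net of $X$, so that $X_j=X$.

In cases (b) and (c), a candidate may be any measurable function of all the data.

Our main tail assumption, and a bounded variant, are as follows.

**A3.** For a known $K>0$, $\ \sup_{x\in X}E\exp(|Y_x(\tilde\xi)-\mu_x|/K)\le2$.

**A3′.** For a known $B>0$ and every $x\in X$, $\ |Y_x(\tilde\xi)-\mu_x|\le B$ with probability one (w.p.1).

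By Jensen's inequality, any finite uniform exponential moment gives A3 for some $K$. In particular, such a $K$ exists under BM's Lipschitz condition (their (8)). It also exists under their MGF assumption when the optimum is unique and $\sup_x\operatorname{var}Y_x<\infty$. Some quantitative information about tails is unavoidable for finite-sample inference on a mean (Bahadur and Savage 1956).

## 3. Sequential Sampling Procedure

Fix $0<\alpha<1$ and an inflation parameter $0<\delta\le1$. Put
$$t_j=\ln\frac{4j(j+1)}{\alpha},\qquad \ell_j=2+\ln(N_j+1).$$
The batch sizes $m_j\ge1$ are arbitrary. The numbers of batches must satisfy
$$R_j\ge16\,(1+1/\delta)^2\big(1+2\sqrt{t_j}\big)^2.\tag{3}$$
Condition (3) involves neither $N_j$ nor the dimension. Define the remainder
$$r_j=\frac{3\delta B_j\ell_j}{m_j}+3\rho_j,\qquad B_j=\begin{cases}K\ln(15n_j)&\text{under A3},\\ B&\text{under A3}'.\end{cases}\tag{4}$$
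With $G_{n_j}$ and $\Delta_j$ computed from sample $j$ as in (1), our bound is
$$U^{(j)}(x)=(1+\delta)\big(G_{n_j}(x)+\delta\Delta_j\big)+r_j.\tag{5}$$

The motivation is that minimization exposes the downward errors of a batch mean, and the error of the pooled mean should be smaller by a factor of about $\sqrt{R_j}$. The remainder pays for rare events, for which this scaling fails.

Suppose iteration $k$ falls in epoch $j$ and has candidate $\hat x_k$. Write $\mu_k=\mu_{\hat x_k}$, $G_k=G_{n_j}(\hat x_k)$, and $U_k=U^{(j)}(\hat x_k)$. Let $s_k\ge0$ be any statistic, such as BM's sample standard deviation. For $h\ge0$ and $\epsilon>0$, we stop at
$$T=\inf\{k\ge1:\ U_k\le hs_k+\epsilon\}.\tag{6}$$
We will show that
$$P(T<\infty,\ \mu_T>hs_T+\epsilon)\le P(T<\infty,\ \mu_T>U_T)\le\alpha.\tag{7}$$

**Sequential Sampling Procedure:**

**Input:** Values $\alpha,\delta,h,\epsilon$; a tail constant; sequences $m_j,R_j,N_j,\rho_j$ satisfying (3); a method of generating candidates that satisfies A2.

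**Output:** A solution $\hat x_T$ and a $(1-\alpha)$-level confidence interval on $\mu_T$.

0. Set $k=j=1$.
1. Form sample $j$. Solve the pooled problem and the $R_j$ batch problems, and compute $\Delta_j$.
2. Obtain $\hat x_k$ and compute $U_k$ and $s_k$. If $U_k\le hs_k+\epsilon$, set $T=k$ and go to 4.
3. Increase $k$ by one. Either go to 2, or increase $j$ by one and go to 1. Subject to A2, this choice may depend on the data.
4. Return $\hat x_T$ and the interval $[0,U_T]\subset[0,hs_T+\epsilon]$.

The optimal values enter (5) with nonpositive coefficients, so lower bounds from inexact solves may replace them. When $\delta=1$, the pooled optimal value cancels. The bound is then twice the batch gap estimator of Mak et al. (1999), plus $r_j$.

## 4. Finite-Sample Validity and Finite Stopping

We prove that (5) bounds the gap at every point of $X_j$, in every epoch, on one event of probability at least $1-\alpha$. On that event it is irrelevant how the candidates and the stopping iteration were chosen.

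### 4.1. Finite Moment Generating Function

We use three lemmas, whose proofs are in the appendix. In the first two, $W^1,W^2,\dots$ are i.i.d. mean-zero random vectors indexed by a finite set $I$, with $|W^i_x|\le a$ for some $a>0$, and $S^n=\sum_{i=1}^nW^i$.

**Lemma 1 (Square-Root Scaling).** *For integers $m\ge1$ and $R\ge9$,*
$$E\max_xS^{Rm}_x\le\tfrac43\sqrt R\,\Big(E\max_xS^m_x+2a\ln|I|\Big).$$

The proof uses Lindeberg replacement with the log-sum-exp function, as in Chatterjee (2005) and Chernozhukov et al. (2013). We control the third derivative by the second, as in Bach (2010). Related comparisons with additive errors are given by Sharma (2023).

**Lemma 2 (Bousquet 2002; Goldstein 2010).** *Let $Z=\max_xS^n_x$, $\sigma_x^2=\operatorname{var}W^1_x$, and $\nu=n\max_x\sigma_x^2+2aEZ$.*

*(i) We have $\operatorname{var}Z\le\nu$, and $P(Z>EZ+\sqrt{2\nu t}+at/3)\le e^{-t}$ for all $t>0$.*

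*(ii) For each $x$, $\ E(S_x^n)^+\ge\sigma_x\sqrt{n/(2\pi)}-a/2$.*

The third lemma is the main step. It replaces the unknown expected maximum by an observable average.

**Lemma 3.** *Let $I=\{0,1,\dots,N\}$ with $N\ge1$, and let $\ell=2+\ln(N+1)$. Consider $n=Rm$ i.i.d. copies of a vector $(Y_x)_{x\in I}$ with $Y_0=0$, means $\mu_x\ge0$, and $|Y_x-\mu_x|\le B$, where $B>0$. Let $\bar Y_x$ be the overall mean and $\bar Y^u_x$ the mean in batch $u$. Put*
$$V_u=\max_x(-\bar Y^u_x),\qquad \bar V=\frac1R\sum_{u=1}^RV_u.$$
*If $t>0$, $0<\delta\le1$, and $R\ge16(1+1/\delta)^2(1+2\sqrt t)^2$, then with probability at least $1-2e^{-t}$,*
$$\mu_x\le(1+\delta)(\bar Y_x+\delta\bar V)+\frac{3\delta B\ell}{m}\qquad\text{for all }x\in I.$$

Its proof divides each deviation by a multiple of the gap plus a constant. That device comes from localization theory (Bartlett et al. 2005, Massart and Nédélec 2006). Here the constant is chosen so that the batch optimal values bound it from above.

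**Theorem 1.** *Assume A1, A2, and either A3 or A3′. Let $0<\alpha<1$ and $0<\delta\le1$, let $R_j$ satisfy (3), and define $r_j$ by (4). Then*
$$P\big(\mu_x\le U^{(j)}(x)\ \text{ for all }j\ge1\text{ and all }x\in X_j\big)\ge1-\alpha.\tag{8}$$
*In particular, (7) holds for every $h\ge0$ and $\epsilon>0$.*

**Proof.** Since $\sum_j4e^{-t_j}=\alpha$, it suffices to show that the bound fails in epoch $j$ with probability at most $4e^{-t_j}$. Fix $j$, drop it from the notation, and condition on $C$. By A1 and A2, the sample remains i.i.d. Index $x^*$ by $0$ and the points of $C$ by $1,\dots,N$, with repetitions if necessary.

Let $H_x(\xi)$, $x\in I$, be mean-zero functions with $H_0=0$ and $|Y_x-H_x-\mu_x|\le B'$ for some $B'>0$. Using bars for sample and batch means, put
$$Q_0=\max_{x\in I}(-\bar H_x),\qquad Q_u=\max_{x\in I}\bar H^u_x,\qquad \bar Q=\frac1R\sum_{u=1}^RQ_u.$$
We apply Lemma 3 to $Y-H$. Its overall mean at $x$ is at most $G_n(x)-G_n(x^*)+Q_0$. In batch $u$, each $-\bar Y_x^u$ is at most the batch mean of $f(x^*,\cdot)$ minus $z_m^{*u}$. Hence the quantity $\bar V$ for $Y-H$ is at most $G_n(x^*)+\Delta+\bar Q$. Because $(1-\delta)G_n(x^*)\ge0$, we obtain, with probability at least $1-2e^{-t}$,
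$$\mu_x\le(1+\delta)\big(G_n(x)+\delta\Delta\big)+\frac{3\delta B'\ell}{m}+(1+\delta)(Q_0+\delta\bar Q)\quad\text{for all }x\in C.\tag{9}$$

Under A3′, take $H=0$ and $B'=B$. The last term of (9) vanishes.

Under A3, let $c=K\ln(4n)$ and define
$$e_x=\operatorname{sign}(Y_x-\mu_x)\,(|Y_x-\mu_x|-c)^+,\qquad H_x=e_x-Ee_x.$$
By A3, $E\exp(|e_x|/K)-1\le2e^{-c/K}=1/(2n)$. It follows that $E|e_x|\le K/(2n)$ and $E\exp(\pm H_x/K)\le e^{1/n}$. Since $n\ge R\ge64$, we may take $B'=K\ln(5n)\ge c+K/(2n)$. Bounding maxima of exponentials by sums and using independence gives
$$Ee^{nQ_0/K}\le(N+1)e,\qquad Ee^{n\bar Q/K}\le(N+1)^Re.$$
We apply Markov's inequality to each. With probability at least $1-2e^{-t}$,
$$Q_0+\delta\bar Q\le\frac Km\Big(\delta\ln(N+1)+\frac{\ell+2t}{R}\Big)\le\frac{17}{16}\cdot\frac{\delta K\ell}{m}.$$
The last step uses $R\ge16(1+4t)/\delta$ and $\ell+2t\le\ell(1+4t)$. The last two terms of (9) therefore total at most
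$$\frac{3\delta K\ell}{m}\big(\ln(5n)+1\big)\le\frac{3\delta K\ell\ln(15n)}{m}.$$

In either case, with probability at least $1-4e^{-t}$ we have $\mu_y\le U(y)-3\rho$ for all $y\in C$. Given $x\in X_j$, choose $y\in C$ as in A2. Then $\mu_x\le\mu_y+\rho$ and $G_n(y)\le G_n(x)+\rho$, so
$$\mu_x\le U(x)+(2+\delta)\rho-3\rho\le U(x).$$
This proves (8), and (7) follows from (6). ∎

Theorem 1 also validates BM's own stopping test and interval, with a check on the sample in place of their growth formula. Given $h>h'>0$ and $\epsilon>\epsilon'>0$, choose $\delta\le\min\{1,\ h/h'-1,\ (\epsilon/\epsilon'-1)/2\}$. Suppose we stop only when
$$G_k\le h's_k+\epsilon'\qquad\text{and}\qquad(1+\delta)\delta\Delta_j+r_j\le(\epsilon-\epsilon')/2.$$
Then $U_k\le hs_k+\epsilon$ at stopping, so (7) holds with no limit. If the constant in A3 exists but is unknown, one can run the procedure with $K=1/(h-h')$. Then (7) holds for all $h$ sufficiently close to $h'$.

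The number of candidates does not appear in the bound in cases (b) and (c) of §2. In case (a), $r_j\le\epsilon/2$ as soon as $n_j\ge6\delta R_jB_j\ell_j/\epsilon$. Thus $\ln N_j$ is divided by the tolerance, whereas a direct union bound over sample means divides it by the squared tolerance. Stopping also requires $\delta\Delta_j$ to be small. By (2), that term is governed by the bias, which already affects the original test because $EG_n(x)=\mu_x+b(n)$.

We next give conditions for finite stopping.

**Proposition 1.** *Suppose the samples are initial segments of one i.i.d. sequence, $m_j=2^j$, and $r_j\to0$. Suppose that, w.p.1 on $\{T=\infty\}$, the epoch index tends to infinity and $\liminf_kG_k=0$. Then $P(T<\infty)=1$.*

**Proof.** We first check that $b(m)\to0$. Fix $\eta>0$. By lower semicontinuity and monotone convergence, each point of $X$ has a relative neighborhood $O$ with $E\inf_{x\in O}f(x,\tilde\xi)\ge z^*-\eta$. Finitely many such neighborhoods cover $X$. The value $z_m^*$ is at least the minimum of the corresponding sample means, each of which converges in $L^1$. Hence $\limsup_m b(m)\le\eta$.

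Now fix $p$ and divide the sequence into blocks of size $2^p$. Splitting a batch can only lower the average optimal value. So for $j\ge p$, the quantity $G_{n_j}(x^*)+\Delta_j$ is at most the average of the gap estimates at $x^*$ over the first $n_j/2^p$ blocks. These estimates are i.i.d. with mean $b(2^p)$. Therefore $\limsup_j\Delta_j\le b(2^p)$ w.p.1. Letting $p\to\infty$ gives $\Delta_j\to0$ w.p.1.

On $\{T=\infty\}$ we then have $\liminf_kU_k=0$ w.p.1, which contradicts (6) because $\epsilon>0$. ∎

The condition on $G_k$ holds if the candidate solves the current pooled problem infinitely often. By the uniform law of large numbers, it also holds if $f(\cdot,\xi)$ is continuous and the candidates have an optimal limit point. Under the hypotheses of both Theorem 1 and Proposition 1,
$$P(\mu_T\le hs_T+\epsilon)\ge1-\alpha.$$

### 4.2. Weaker Moment Conditions

Only the remainder changes when we replace A3 by a moment bound on the largest cost difference.

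**A4.** For known $q>1$ and $M>0$, the variable $\Lambda=\sup_{x\in X}|Y_x(\tilde\xi)|$ satisfies $E\Lambda^q\le M^q$.

Unlike BM's moment condition, A4 has the supremum inside the expectation. On the other hand, it permits infinite variance. It holds when $f(\cdot,\tilde\xi)$ has a Lipschitz constant with a known finite $q$th moment.

**Theorem 2.** *Assume A1, A2, and A4. Let $0<\alpha<1$ and $0<\delta\le1$, and let $R_j$ satisfy (3). Then (7) and (8) hold with*
$$r_j=9Me^{t_j/q}\Big(\frac{\delta\ell_j}{m_j}\Big)^{1-1/q}+3\rho_j.\tag{10}$$

**Proof.** Fix an epoch as before. For $c>0$, let
$$H_x=Y_x\mathbf 1\{\Lambda>c\}-E\big[Y_x\mathbf 1\{\Lambda>c\}\big],\qquad\tau=E\big[\Lambda\mathbf 1\{\Lambda>c\}\big]\le M^qc^{1-q}.$$
Then (9) applies with $B'=2c$. Both $Q_0$ and $\bar Q$ are at most $\tau$ plus the sample mean of $\Lambda\mathbf 1\{\Lambda>c\}$. By Markov's inequality, that sample mean is at most $e^t\tau/2$ with probability at least $1-2e^{-t}$. Since $e^t\ge4$ and $(1+\delta)^2\le4$, the last two terms of (9) then total at most
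$$\frac{6\delta c\ell}{m}+3e^tM^qc^{1-q}.$$
Choosing $c=M(e^tm/(\delta\ell))^{1/q}$ gives the first term of (10). The extension to $X_j$ and the sum over epochs are unchanged. ∎

Proposition 1 applies to this remainder as well. For independent candidates, (10) depends only logarithmically on their number. BM's Theorem 2, under its pointwise moment condition, requires polynomial growth of the sample size.

## 5. Size of the Correction Terms

We now ask whether the remainder or the number of batches could be of smaller order. Both propositions in this section are proved in the appendix. The first uses a candidate that is costly only in unseen scenarios, a construction in the spirit of Shalev-Shwartz et al. (2009) and Feldman (2016).

**Proposition 2.** *Let $32\le d<n/4$, $A>0$, and $X=\{0,1\}^d$. Let $\tilde\xi=i$ with probability $1/n$ for each $i=1,\dots,d$, and let $\tilde\xi=0$ otherwise. Put $f(x,i)=Ax_i$ and $f(x,0)=0$. There is a candidate $\hat x$, computed from $n$ i.i.d. observations, such that*
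$$G_n(\hat x)=\Delta=0\qquad\text{and}\qquad P\big(\mu_{\hat x}\ge Ad/(8n)\big)\ge1/2.$$
*Assumption A3′ holds if $A=B$, A3 holds if $A=K\ln(n/(4d))$, and A4 holds if $A=M(n/d)^{1/q}$.*

Here $N=2^d$. For $\alpha<1/2$, a valid deterministic remainder in (5) must therefore be at least
$$\frac{Bd}{8n},\qquad\frac{Kd}{8n}\ln\frac n{4d},\qquad\frac M8\Big(\frac dn\Big)^{1-1/q}$$
under A3′, A3, and A4, respectively. For fixed $\alpha$, $\delta$, and $j$, and the smallest permitted $R_j$, these match (4) and (10) up to constant factors. Under A3 the match holds in the range $d\le\sqrt n$. In this example BM's standard deviation estimate is also zero, so their test would accept $\hat x$ at once.

The number of batches is constrained even when there is only one fixed candidate. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.** *Fix $R\ge2$ and $0<\delta\le1$. Let $X=\{0,1\}$, $f(0,\xi)=0$, and $f(1,\xi)=2\delta/\sqrt m+\xi$, where $\tilde\xi=\pm1$ with equal probabilities. For any deterministic $r=o(m^{-1/2})$,*
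$$\liminf_{m\to\infty}P\big(\mu_1>(1+\delta)(G_{Rm}(1)+\delta\Delta)+r\big)\ge\tfrac12\Phi(-2\delta\sqrt R),$$
*where $\mu_1$ is the gap of $x=1$.*

These problems satisfy A3′ with $B=1$. Validity at level $1-\alpha$ thus requires $\Phi(-2\delta\sqrt R)\le2\alpha$. For small $\alpha$, this forces $R$ to be of order at least $\delta^{-2}\ln(1/\alpha)$, which is the order of (3) in a fixed epoch.

## 6. Application to Convex and Two-Stage Stochastic Linear Programs

A natural candidate is a solution $x_{n_j}^*$ of the pooled problem, which the independence assumption excludes. Its bound is $(1+\delta)\delta\Delta_j+r_j$.

**Proposition 4.** *Assume A1 and (3). Suppose $X$ is convex with Euclidean diameter at most $D>0$, and every $f(\cdot,\xi)$ is convex and $L$-Lipschitz on $X$, where $L>0$ and $D$ are known. Then Theorem 1 applies with $X_j=X$, $B=2LD$, $N_j=(2m_j+1)^d$, and $\rho_j=LD/m_j$. Moreover,*
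$$EU^{(j)}(x^*_{n_j})\le2\delta\,b(m_j)+\frac{3LD(2\delta\ell_j+1)}{m_j},\qquad b(m)\le\frac{LD}{\sqrt m}.\tag{11}$$

**Proof.** A maximal $(D/m_j)$-separated subset of $X$ is a $(D/m_j)$-net. By comparison of volumes, it has at most $(2m_j+1)^d$ points. Also $|Y_x-\mu_x|\le2LD$. This verifies A2 and A3′, and the first inequality follows from (2) and (4).

For the second inequality we linearize at the optimum, as in Guigues et al. (2017). Extend each $f(\cdot,\xi)$ to a convex $L$-Lipschitz function on $\mathbb R^d$. Expectation and subdifferentiation commute for such functions (Shapiro et al. 2009, Theorem 7.47). Optimality of $x^*$ therefore gives a measurable $g(\xi)\in\partial f(x^*,\xi)$ with $\|g\|\le L$ and $(Eg)\cdot(x-x^*)\ge0$ on $X$. If $\bar g$ is its sample mean, then
$$\bar f_m(x^*)-\bar f_m(x)\le-\bar g\cdot(x-x^*)\le D\|\bar g-Eg\|.$$
Maximizing over $x$ and taking expectations gives $b(m)\le LD/\sqrt m$. ∎

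With $\delta=1$ and the smallest permitted $R_j$, (11) gives
$$EU^{(j)}(x^*_{n_j})=O\Big(LD\Big[\sqrt{t_j/n_j}+\frac{t_j\,d\ln n_j}{n_j}\Big]\Big).$$
Up to logarithmic factors, this is the worst-case gap of a minimizer of the sample mean (Feldman 2016, Carmon et al. 2023). A bound based on the uniform deviation of $\bar f_n$ cannot attain it, because that deviation can have order $\sqrt{d/n}$ (Feldman 2016).

The same procedure gives a smaller bound on easier instances. Consider a two-stage stochastic linear program over a polytope, with finitely many scenarios, finite recourse costs, and a unique optimum. The probability that $x^*$ fails to solve a sampling problem of size $m$ decays exponentially in $m$ (Shapiro and Homem-de-Mello 2000). Since $0\le G_m(x^*)\le LD$, so does $b(m)$. As $m_j\to\infty$, the expected bound is then $O(LD\,t_jd\ln n_j/n_j)$. The procedure does not need to know the exponential rate, or that the optimum is unique.

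## 7. Conclusions

We have shown that batch optimal values can pay for the selection of a candidate from the assessment data. Under i.i.d. sampling, the covering condition A2, and a known tail bound, the results are as follows.

- The interval has its nominal coverage at finite sample sizes, for sample-dependent candidates and any stopping rule.
- For finite feasible sets or uniformly Lipschitz costs, the sample need not grow with the number of candidates.
- In a fixed epoch, the remainder has the best possible dependence on $n$ and $\ln N$ for bounds of the form (5), in the ranges given in §5. The number of batches also has optimal order.

We have not optimized the constants or tested the procedure computationally. With $\alpha=0.10$ and $\delta=1$, condition (3) asks for 1,722 batches in the first epoch, and reducing this number is the main practical question. Our results also do not cover the general dependent sampling that BM's abstract assumptions allow. An extension to a single Latin hypercube design over the whole sample would be of interest.

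## Appendix. Proofs of Lemmas and Propositions 2 and 3

**Proof of Lemma 1.** Rescale so that $2a=1$. Any two coordinates of $W=W^1$ then differ by at most one. Let $\Psi(y)=\ln\sum_xe^{y_x}$ and $\gamma=3/(4\sqrt R)\le1/4$. We claim that for every fixed $y$,
$$E\Psi(y+\gamma S^R)\le E\Psi(y+W).\tag{12}$$

Put $\pi_x=e^{y_x-\Psi(y)}$, $\langle g\rangle=\sum_x\pi_xg_x$, and $\psi(g)=\ln\sum_x\pi_xe^{g_x-\langle g\rangle}$. Then
$$\Psi(y+g)=\Psi(y)+\langle g\rangle+\psi(g).$$
The linear term has mean zero on both sides of (12), so we compare the means of $\psi$. Let $\omega_x=E(W_x-\langle W\rangle)^2\in[0,1]$ and $\bar\omega=\sum_x\pi_x\omega_x$.

For the right side, let $\phi(s)=\psi(sW)$, so that $\phi(0)=\phi'(0)=0$. The derivatives $\phi''(s)$ and $\phi'''(s)$ are the second and third central moments of the coordinates of $W$ under weights proportional to $\pi_xe^{sW_x}$. Hence $|\phi'''|\le\phi''$, and so $\phi''(s)\ge e^{-s}\phi''(0)$ for $s\ge0$. Since $E\phi''(0)=\bar\omega$,
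$$E\psi(W)=E\int_0^1(1-s)\phi''(s)\,ds\ge\bar\omega\int_0^1(1-s)e^{-s}ds=\bar\omega/e.$$

For the left side, we use Jensen's inequality, independence, and the bound $e^z\le1+z+0.55z^2$ for $|z|\le1/4$. Since $0.55R\gamma^2<0.31$,
$$E\psi(\gamma S^R)\le\ln\sum_x\pi_x\Big(Ee^{\gamma(W_x-\langle W\rangle)}\Big)^R\le\ln\sum_x\pi_xe^{0.31\omega_x}.$$
By convexity, $e^{0.31\omega_x}\le1+(e^{0.31}-1)\omega_x\le1+\omega_x/e$. Thus $E\psi(\gamma S^R)\le\ln(1+\bar\omega/e)\le\bar\omega/e$, which proves (12).

The vector $\gamma S^{Rm}$ is a sum of $m$ independent copies of $\gamma S^R$. Replace these one at a time by independent copies of $W$, applying (12) conditionally on the other summands. This gives $E\Psi(\gamma S^{Rm})\le E\Psi(S^m)$. The lemma follows from $\max_xy_x\le\Psi(y)\le\max_xy_x+\ln|I|$. ∎

**Proof of Lemma 2.** Part (i) is Bousquet's inequality and the accompanying variance bound, rescaled by $a$; see Bousquet (2002) and Boucheron et al. (2013, Theorems 11.10 and 12.5).

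Part (ii) is trivial if $\sigma_x=0$. Otherwise, Goldstein (2010) shows that the Wasserstein distance between $S_x^n/(\sigma_x\sqrt n)$ and a standard normal is at most $E|W^1_x|^3/(\sigma_x^3\sqrt n)\le a/(\sigma_x\sqrt n)$. The absolute value is 1-Lipschitz, so $E|S^n_x|\ge\sigma_x\sqrt{2n/\pi}-a$. Finally, $E(S^n_x)^+=E|S^n_x|/2$ because $S_x^n$ has mean zero. ∎

**Proof of Lemma 3.** Put
$$\theta=\frac{\delta}{2(1+\delta)},\qquad v_0=\frac{6B\ell}{m},\qquad a=\frac1{6\ell}\le\frac1{16}.$$
The condition on $R$ says that $\theta\sqrt R\ge2+4\sqrt t$. In particular, $R\ge64$ and $R\ge t$.

*Step 1: normalization.* For $v>0$, let
$$Z_u(v)=\max_x\frac{\mu_x-\bar Y_x^u}{2\mu_x+v}.$$
The index $0$ shows that $Z_u(v)\ge0$, and clearly $Z_u(v)\le B/v$. By dominated convergence, $EZ_1(v)$ is continuous in $v$ and tends to zero as $v\to\infty$. Fix $v$ to be the least number in $[v_0,\infty)$ with $EZ_1(v)\le1$, and write $Z_u=Z_u(v)$. This $v$ is deterministic, and either $v=v_0$ or $EZ_1=1$.

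For the $i$th observation $Y^i$, set
$$W^i_x=\frac{\mu_x-Y^i_x}{m(2\mu_x+v)}.$$
Then $|W^i_x|\le B/(mv_0)=a$ and $Z_1=\max_xS^m_x$. Let $\sigma^2=\max_x\operatorname{var}W_x^1$. Since $(S_x^m)^+\le Z_1$ for every $x$, Lemma 2(ii) gives
$$m\sigma^2\le2\pi(1+a/2)^2\le6.7.\tag{13}$$

*Step 2: the pooled error.* Let $Z=\max_xS^n_x$. Since $2a\ln(N+1)\le1/3$, Lemma 1 gives $EZ\le16\sqrt R/9$. By (13),
$$n\sigma^2+2aEZ\le6.7R+\tfrac29\sqrt R\le7R.$$
Lemma 2(i) now shows that, with probability at least $1-e^{-t}$,
$$Z\le\tfrac{16}9\sqrt R+\sqrt{14tR}+\frac t{48}\le(2+4\sqrt t)\sqrt R\le\theta R.$$
On this event,
$$\mu_x-\bar Y_x\le\theta(2\mu_x+v)\qquad\text{for all }x.\tag{14}$$

*Step 3: the batches bound $v$.* We claim that $V_u\ge v(Z_u-1/2)$. If $Z_u\le1/2$, this holds because $V_u\ge0$. Otherwise, an index $x$ attaining $Z_u$ satisfies
$$V_u\ge-\bar Y^u_x=(2Z_u-1)\mu_x+vZ_u\ge vZ_u.$$

Suppose $v>v_0$, so that $EZ_1=1$. Lemma 2(i) and (13) give $EZ_1^2\le1+6.7+2a\le8$. Since $Z_1\ge0$, we have
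$$Ee^{-\lambda Z_1}\le1-\lambda+4\lambda^2\le e^{-\lambda+4\lambda^2}\qquad\text{for }\lambda\ge0.$$
The Chernoff bound with $\lambda=\theta/8$ yields
$$P\Big(\frac1R\sum_uZ_u<1-\theta\Big)\le e^{-R\theta^2/16}\le e^{-t}.$$
Outside this event, $\bar V\ge v(1/2-\theta)$. Because $\theta/(1/2-\theta)=\delta$, this says $\theta v\le\delta\bar V$. Whether $v>v_0$ or $v=v_0$, we conclude that with probability at least $1-e^{-t}$,
$$\theta v\le\delta\bar V+\theta v_0.\tag{15}$$

*Step 4: conclusion.* Together, (14) and (15) give $(1-2\theta)\mu_x\le\bar Y_x+\delta\bar V+\theta v_0$ for all $x$. Multiply by $1+\delta=1/(1-2\theta)$ and note that $(1+\delta)\theta v_0=3\delta B\ell/m$. ∎

**Proof of Proposition 2.** Set $\hat x_i=1$ if scenario $i$ is absent from the sample, and $\hat x_i=0$ otherwise. Costs are nonnegative, and $\hat x$ has cost zero on every observation. Hence $G_n(\hat x)=\Delta=0$.

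We have $\mu_{\hat x}=AJ/n$, where $J=\sum_i\hat x_i$ and $EJ=d(1-1/n)^n\ge d/4$. The indicators $\hat x_i$ have nonpositive covariances because $1-2/n\le(1-1/n)^2$. So $\operatorname{var}J\le EJ$, and Chebyshev's inequality gives $P(J<d/8)\le4/EJ\le16/d\le1/2$.

It remains to check the assumptions. Here $x^*=0$ and $0\le Y_x\le A\mathbf 1\{\tilde\xi\ne0\}$, which gives A3′ and A4. For A3, let $p=d/n$ and $A=K\ln(1/(4p))$. Then
$$Ee^{|Y_x-\mu_x|/K}\le e^{pA/K}\big(1+pe^{A/K}\big)\le\tfrac54e^{1/(4e)}<2.\qquad∎$$

**Proof of Proposition 3.** Let $\zeta_u$ be $\sqrt m$ times the mean of $f(1,\cdot)$ in batch $u$, and let $\bar\zeta$ be the average of the $\zeta_u$. Then $\sqrt m\,G_n(1)=\bar\zeta^+$ and $\sqrt m\,(G_n(1)+\Delta)=R^{-1}\sum_u\zeta_u^+$. Consider the event
$$\bar\zeta<0,\qquad\frac1R\sum_u(\zeta_u-\bar\zeta)^+<0.8.\tag{16}$$
On it, $G_n(1)=0$ and $\sqrt m\,\Delta<0.8$. The proposed bound is then at most $(1.6\delta+o(1))/\sqrt m$, which is below $\mu_1=2\delta/\sqrt m$ for large $m$.

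As $m\to\infty$, the $\zeta_u$ converge in distribution to independent $N(2\delta,1)$ variables. In this limit the two conditions in (16) are independent, and the first has probability $\Phi(-2\delta\sqrt R)$. The second has probability at least $1/2$ by Markov's inequality, since $E(\zeta_u-\bar\zeta)^+\le1/\sqrt{2\pi}<0.4$. The set defined by (16) is open, so the portmanteau theorem completes the proof. ∎
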